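# A Three-Quarters Law for Compositional Generalization from Convex Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An object-centric autoencoder generalizes compositionally if it represents unseen combinations of known objects correctly. Wiedemer et al. (2024) guarantee this when the training latents form a convex set containing every state of every object. Their proof needs this set to have full dimension $KM$, for $K$ objects with $M$ latents each. We determine how far the dimension can be lowered. We first characterize exactly the convex sets on which the guarantee holds. We then show that, for all sufficiently large $K$, the least dimension of such a set is
$$\tfrac34M^2+(\sqrt2-1)M+O(1).$$
The upper bound is an explicit construction that works for every $K$, and the lower bound is within $32$ of it. The leading term is already correct for $K=M+1$. Random subspaces are less efficient: for $K\ge M+2$, they need dimension exactly $M(M+1)$.

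## 1 Introduction

Compositional generalization promises that a model can understand a large space of scenes after seeing a small part of it. How small that part can be is therefore a basic question for any theory of it.

Wiedemer et al. (2024) give a guarantee for autoencoders with an *additive*, *compositional* decoder and a *compositionally consistent* encoder. The training latents must form a convex, *slot-supported* set, meaning that each object appears in all of its states. The authors point out that a slot-supported set can be one-dimensional. Their proof, however, differentiates the reconstruction identity in all $KM$ latent directions, which requires an interior point. Later guarantees assume full dimension explicitly (Sec. 5).

Some assumption on dimension is unavoidable. Consider images with $(M+1)\times(M+1)$ pixels, in which object $k$ is the $k$-th column and each column sums to zero. Train on the images whose rows also sum to zero. This training set is convex and slot-supported, and it has dimension $M^2$. By symmetry, it is explained equally well by a model whose objects are the *rows*. That model meets every hypothesis of Wiedemer et al. (2024, Thm. 3), yet it finds the wrong objects.

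In this work, we locate the limit between this example and full dimension. We show that the guarantee holds on a convex set if and only if the set's direction space has a linear-algebraic property that we call *rigidity* (Thm. 1). We then prove lower bounds (Thms. 2 and 3) and give constructions (Thm. 4) for rigid spaces. The resulting threshold (Cor. 5) is bounded independently of the number of objects, but it is quadratic in the size of one object.

**Notation.** We write $[K]=\{1,\dots,K\}$ and let $z_k\in\mathbb R^M$ be the $k$-th slot of $z\in\mathbb R^{KM}$. The derivative with respect to this slot is $\partial_k$. Throughout, $K\ge2$, $M\ge1$, and
$$m=M+1,\qquad \kappa=\min\{K,M+1\},\qquad \eta=\sqrt2-1 .$$

## 2 Problem Setup

We use the model of Wiedemer et al. (2024). The latent space is $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K$, where each $\mathcal Z_k\subseteq\mathbb R^M$ is closed and convex with nonempty interior.

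**Definition 1 (Support).** A *support* is a closed convex set $\mathcal Z^S\subseteq\mathcal Z$ whose projection to slot $k$ is $\mathcal Z_k$ for every $k$. Its *direction space* is $L=\operatorname{span}(\mathcal Z^S-\mathcal Z^S)$, and its *dimension* is $d=\dim L$.

**Definition 2 (Admissible generator).** A map $f$ into $\mathbb R^N$, of class $C^2$ near $\mathcal Z$, is *admissible* if it is injective with injective derivative on $\mathcal Z$ and has the following properties at every $z\in\mathcal Z$.

1. *Compositionality:* the pixel sets $I_k(z)=\{n:\partial_kf_n(z)\ne0\}$ are pairwise disjoint.
2. *Irreducibility:* every partition of $I_k(z)$ into nonempty sets $S_1,S_2$ satisfies $\operatorname{rank}Df_{S_1}(z)+\operatorname{rank}Df_{S_2}(z)>\operatorname{rank}Df_{I_k(z)}(z)$.

The learner observes $\mathcal X^S=f(\mathcal Z^S)$ and fits $C^1$ maps $\hat g:\mathbb R^N\to\mathbb R^{KM}$ and $\hat f:\mathbb R^{KM}\to\mathbb R^N$.

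**Definition 3 (Admissible autoencoder).** The pair $(\hat g,\hat f)$ is *admissible* if

1. $\hat f(\hat z)=\sum_j\varphi_j(\hat z_j)$ is additive, and is compositional on $\hat g(\mathcal X^S)$;
2. $\hat f\circ\hat g$ is the identity on $\mathcal X^S$ (zero reconstruction loss);
3. $\hat g\circ\hat f$ is the identity on $\mathcal Z'=\prod_j\hat g_j(\mathcal X^S)$ (zero consistency loss).

The pair *generalizes compositionally* if $\hat f\circ\hat g$ is the identity on $f(\mathcal Z)$ and $\hat g_j(f(z))=H_j(z_{\pi(j)})$ on $\mathcal Z$, for a permutation $\pi$ and diffeomorphisms $H_j$.

**Definition 4 (Critical dimension).** A support is *sufficient* if, for every $N$ and every admissible generator, every admissible autoencoder generalizes compositionally. The *critical dimension* $d^*(K,M)$ is the least dimension of a sufficient support, over all choices of the $\mathcal Z_k$.

The argument of Wiedemer et al. (2024) gives $d^*\le KM$. Determining $d^*$ poses two challenges.

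**Challenge 1: Missing directions.** When $d<KM$, the data determine derivatives only along $L$. Pixels of different objects can then be linearly dependent, which is the very signal that irreducibility uses to group the pixels of one object.

**Challenge 2: Special supports.** A lower bound must defeat every support, however carefully designed. It is not enough to analyze supports in general position, because these turn out to be suboptimal.

## 3 Thin Supports in Theory

This section states the results and explains the ideas behind them. Complete proofs are in App. A.

### 3.1 Generalization via Rigidity

Let $V_k\subseteq L^*$ be the space of linear functions of $z_k$, restricted to $L$. Since $L$ projects onto each slot, $\dim V_k=M$. We only consider subspaces $L$ with this property.

Call a finite family of subspaces *connected* if, however its nonzero members are divided into two nonempty groups, the sums of the two groups share a nonzero vector. A family of vectors is connected if the family of their spans is. Irreducibility says that the pixel gradients of each object are connected.

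**Definition 5 (Rigidity).** A *regrouping* of $L$ is a $K\times K$ array of subspaces $A_{jk}\subseteq V_k$ such that

1. each column $(A_{jk})_j$ is connected and spans $V_k$;
2. each row spans a space $W_j=\sum_kA_{jk}$ of dimension at most $M$.

It is *trivial* if, for some permutation $\pi$, only the entries $A_{j,\pi(j)}$ are nonzero. The space $L$ is *rigid* if all its regroupings are trivial.

Informally, $A_{jk}$ is the part of object $k$ that the model renders with slot $j$.

**Theorem 1 (Characterization).** *A support is sufficient if and only if its direction space is rigid. If it is not sufficient, this is witnessed by an affine generator, encoder and decoder.*

### 3.2 Lower Bounds via Packing Relations

A *relation* is a tuple $r=(r_k)_k$ with $r_k\in V_k$ and $\sum_kr_k=0$. Equivalently, it is a vector of $\mathbb R^{KM}$ orthogonal to $L$. Its *size* is the number of slots with $r_k\neq0$.

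Splitting an irreducible object across model slots costs at least one extra dimension. Rendering all components of a relation in one model slot saves one dimension. We construct a wrong model by finding enough relations to pay for the objects that they split.

**Theorem 2 (Lower bounds).**

*(a) For all $K$ and $M$, we have $d^*(K,M)\ge\kappa M-\kappa^2/4-\kappa-\kappa\sqrt{\kappa\ln\kappa}$.*

*(b) For every $M$ there is a $K_0(M)$ such that $d^*(K,M)>\frac34M^2+\eta M-\frac15$ for all $K\ge K_0(M)$.*

The constant $\sqrt2$ arises as follows. A relation of size $t$ saves $1/t$ dimensions for each object in it. An object can take part in $b$ relations with independent components, of sizes $t_1\le\dots\le t_b$. It can take part in one more, of size $t_b$, which supplies the dependency that irreducibility requires anyway. When all objects behave alike, rigidity thus forces
$$\frac1{t_1}+\dots+\frac1{t_{b-1}}+\frac2{t_b}<1. \tag{1}$$
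By Cauchy–Schwarz, $\sum_it_i>(b-1+\sqrt2)^2$. Optimizing over $b$ gives the bound.

Quadratic growth cannot be avoided by changing the learning method.

**Theorem 3 (Lower bound for every learner).** *No support with $d<\kappa M-\binom{\kappa-1}2$ is sufficient. If such a support is compact or an affine subspace, then there are an admissible generator $f$ on $\mathcal Z$, a second support $\tilde{\mathcal Z}^S\subseteq\tilde{\mathcal Z}$ with the same $K$ and $M$, and an admissible generator $\tilde f$ on $\tilde{\mathcal Z}$ such that*
$$f(\mathcal Z^S)=\tilde f(\tilde{\mathcal Z}^S)\qquad\text{but}\qquad f(\mathcal Z)\ne\tilde f(\tilde{\mathcal Z}).$$
*The two generators group the pixels into different objects.*

### 3.3 Upper Bounds via Polynomial Designs

Our supports assign to object $k$ the values and derivatives, at the point $k$, of several shared polynomials. The coefficients of these polynomials parametrize the training set.

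**Theorem 4 (Constructions).** *For all $K$ and $M$, there are explicit sufficient supports of dimension*

*(a) at most $\kappa M-\lfloor\kappa^2/4\rfloor+M$;*

*(b) less than $\frac34M^2+\eta M+31$.*

One could forbid all relations of size at most $M+1$, but for $K>M$ this takes dimension $M(M+1)$. We instead allow short relations in about half of the coordinates, and make them slightly too long to pay for a split. In (b), a Wronskian estimate shows that no model slot can exploit two relations at once. Inequality (1) then implies rigidity.

### 3.4 Combining the Bounds

**Corollary 5 (Three-quarters law).** *With absolute implied constants,*
$$d^*(K,M)=\kappa M-\tfrac14\kappa^2+O\big(M+\kappa^{3/2}\sqrt{\log\kappa}\big)\qquad\text{for all }K,M,$$
$$d^*(K,M)=\tfrac34M^2+(\sqrt2-1)M+O(1)\qquad\text{for }K\ge K_0(M).$$

In particular, $d^*=(\frac34+o(1))M^2$ as $M\to\infty$, uniformly over $K\ge M+1$. A random support misses this value by a factor that tends to $4/3$.

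**Theorem 6 (Random supports).** *Let $K\ge M+2$ and $M\le d\le KM$. A uniformly random $d$-dimensional subspace of $\mathbb R^{KM}$ is almost surely rigid if $d\ge M(M+1)$, and almost surely not rigid otherwise.*

## 4 Thin Supports in Practice

**Two objects.** For $K=2$, Thm. 3 gives $d^*=2M$. Full dimension is thus necessary, and two-object experiments cannot reveal the savings available with many objects.

**Many objects.** For $M=4$, the design $z_k=(u_1(k),\dots,u_4(k))$ with $\deg u_i\le4$ is sufficient for any number of objects and has dimension at most $20$ (App. A.5). At least $14$ dimensions are needed once $K\ge5$. For $M=100$ and large $K$, the critical dimension lies between $7542$ and $7572$, whereas a random support needs $10100$.

**Bounded latents.** Every rigid $L$ is itself a sufficient support for $\mathcal Z_k=\mathbb R^M$. The unit ball of $L$ is a compact sufficient support for its own slot projections. These are ellipsoids, and they become unit balls after a linear change of coordinates in each slot.

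## 5 Related Work

**Identifiability and compositional generalization.** Brady et al. (2023) introduced compositionality and irreducibility. The observation that splitting an object costs a dimension comes from their proof. Wiedemer et al. (2024) added additivity and consistency to obtain generalization, and the last steps of our proof of Thm. 1 adapt their argument. Lachapelle et al. (2023) and Brady et al. (2025) treat larger classes of generators on supports that equal the closure of their interior. Matthes et al. (2025) treat open supports. All of these supports have full dimension. Šola et al. (2026) extrapolate from lower-dimensional sets in regression, where the inputs are observed. Uselis et al. (2026) bound the dimension of an embedding rather than of a training set. We know of no earlier characterization of sufficient convex supports, and of no earlier bounds of quadratic order.

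**Subspace designs.** Derivative evaluations and Wronskian estimates are the tools behind the subspace designs of Guruswami and Kopparty (2016); see also Fancsali and Sziklai (2014) and Brakensiek et al. (2025). Lem. 10 is a dual form of that estimate, and we claim no novelty for it. The weight we use is the sum-rank weight of a subcode; Santonastaso and Zullo (2022) relate subspace designs to sum-rank codes. Design bounds concern one test subspace at a time. Rigidity concerns $K$ subspaces that jointly cover all objects, which calls for different lower bounds and for the unequal relation sizes in Thm. 4(b). Connected families of vectors also drive the tensor uniqueness theorem of Lovitz and Petrov (2021).

## 6 Discussion

**Extensions of theory.** We leave the additive constant in Cor. 5 undetermined. The number $K_0(M)$ comes from Ramsey's theorem and is very large, although it is needed only for the lower-order terms. The constant $3/4$ is sharp for the autoencoders of Def. 3, while our bound against arbitrary learners has constant $1/2$. All results concern convex supports, vanishing losses and worst-case generators.

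**Conclusion.** The guarantee of Wiedemer et al. (2024) extends to convex training sets whose dimension does not grow with the number of objects. For many objects, it extends down to dimension $\frac34M^2+(\sqrt2-1)M+O(1)$ and no further.

## A Lemmas and Proofs

For $T\subseteq[K]$, let $R(T)$ be the space of relations that vanish outside $T$. Its dimension is
$$g(T)=M|T|-\dim\sum_{k\in T}V_k\ \ge\ M|T|-d .$$
For $k\in T$, the $k$-th components of $R(T)$ form a space of dimension $g(T)-g(T\setminus k)$.

For a space $P$ of relations, let $P_k\subseteq V_k$ be the space of its $k$-th components. The *weight* of $P$ is $\operatorname{wt}(P)=\sum_k\dim P_k$.

### A.1 Connected Families

A *circuit* is a dependent family of at least two vectors whose proper subfamilies are independent. Every nonzero space is spanned by a circuit, namely a basis together with its sum.

**Lemma 7.**

1. *Circuits are connected. Merging members of a connected family, or enlarging a nonzero member, preserves connectedness.*
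2. *Replacing each nonzero member of a connected family by a spanning circuit gives a connected family of vectors.*
3. *If a connected family $(A_j)$ spans $V$ and has at least two nonzero members, then $\sum_j\dim A_j\ge\dim V+1$. If equality holds, nonzero vectors taken from distinct members are independent or form a circuit.*

*Proof.* Part 1 follows from the definitions. For part 2, divide the vectors into two groups. If some circuit is split, use its connectedness. Otherwise, use that of the original family.

For part 3, separate one nonzero $A_j$ from the rest. Connectedness shows that the kernel of $\bigoplus_jA_j\to V$ contains an element with nonzero $j$-th component. This gives the inequality. In the case of equality the kernel is a line, so its generator involves every nonzero member. No dependency can then omit one of the chosen vectors. ∎

### A.2 Proof of Theorem 1

**Rigidity implies sufficiency.** Let $L$ be rigid. Then $V_k\cap V_l=0$ for $k\ne l$, since otherwise we could add the entry $A_{lk}=V_k\cap V_l$ to the diagonal regrouping.

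Fix an admissible generator and autoencoder, and put $h=\hat g\circ f$. Let $U$ be the relative interior of $\mathcal Z^S$. Linear maps commute with taking the relative interior of a convex set (Rockafellar, 1970, Thm. 6.6). Hence the projection $\Pi_k$ to slot $k$ maps $U$ onto $\operatorname{int}\mathcal Z_k$.

**Step 1: The model defines a regrouping.** Fix $z\in U$ and differentiate $f=\hat f\circ h$ along $L$. For each pixel $n$,
$$\omega_n:=\sum_k\partial_kf_n(z)\,\Pi_k|_L=\sum_j\partial_j\hat f_n(h(z))\,Dh_j(z)|_L . \tag{2}$$
By compositionality, each sum has at most one nonzero term. Let $A_{jk}$ be spanned by those $\omega_n\ne0$ whose nonzero terms have index $k$ on the left and $j$ on the right.

The vectors $\omega_n$ with $n\in I_k(z)$ are nonzero. They span $V_k$ because $Df(z)$ is injective, and they are connected by irreducibility. Moreover, $W_j$ lies in the row space of $Dh_j(z)|_L$, which has dimension at most $M$. So $(A_{jk})$ is a regrouping, and it is trivial with some permutation $\pi_z$. The row space of $Dh_j(z)|_L$ therefore equals $V_{\pi_z(j)}$.

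**Step 2: Slots are identified on the support.** For each permutation $\pi$, consider the points of $U$ at which the row space of $Dh_j|_L$ lies in $V_{\pi(j)}$ for all $j$. These finitely many sets are disjoint, are closed in $U$, and cover the connected set $U$. So $\pi_z$ is constant, and we relabel model slots to make it the identity.

By continuity, $Dh_k$ vanishes on $L\cap\ker\Pi_k$ throughout $\mathcal Z^S$. By convexity, $h_k(z)=H_k(z_k)$ on $\mathcal Z^S$ for some $H_k:\mathcal Z_k\to\mathbb R^M$. Composing $h_k$ with a local affine right inverse of $\Pi_k|_U$ shows that $H_k$ is $C^1$ on $\operatorname{int}\mathcal Z_k$. It is also continuous along each segment in $\mathcal Z_k$, because segments lift to $\mathcal Z^S$. Put $H(z)=(H_k(z_k))_k$, so that $H(\mathcal Z)=\mathcal Z'$.

**Step 3: The decoder generalizes.** We first recall why $f$ is additive (Lachapelle et al., 2023; Wiedemer et al., 2024). Work in $\operatorname{int}\mathcal Z$ and let $l\ne k$. On the open set where $\partial_kf_n\neq0$, we have $\partial_lf_n=0$. So $\partial_k\partial_lf_n$ vanishes on the closure of this set. It also vanishes off the closure, where $\partial_kf_n=0$ locally. Thus $\partial_kf(z)$ depends only on $z_k$.

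Since the regrouping in Step 1 is diagonal, the two sums in (2) agree term by term. As $\Pi_k|_L$ is onto,
$$\partial_kf(z)=D(\varphi_k\circ H_k)(z_k)\qquad\text{for } z\in U.$$
Both sides depend only on $z_k$, so this holds throughout $\operatorname{int}\mathcal Z$. Hence $f-\hat f\circ H$ is constant there, and it vanishes on $U$. Taking limits along segments gives $f=\hat f\circ H$ on $\mathcal Z$.

**Step 4: The encoder generalizes.** Consistency now gives $h=\hat g\circ\hat f\circ H=H$ on $\mathcal Z$. In particular, reconstruction is exact on $f(\mathcal Z)$, and each $H_k$ extends to a $C^1$ map near $\mathcal Z_k$. The identity $f=\hat f\circ h$ makes $h$ injective on $\mathcal Z$. Its derivative $Df=(D\hat f\circ h)Dh$ holds on $\operatorname{int}\mathcal Z$, and on $\mathcal Z$ by continuity, so $Dh$ is invertible. Each $H_k$ is therefore a diffeomorphism.

**Sufficiency implies rigidity.** Let $(A_{jk})$ be a nontrivial regrouping, and translate so that $\mathcal Z^S\subseteq L$. Choose a spanning circuit in each nonzero $A_{jk}$, and create one pixel for each of its vectors. Call these pixels *group $(j,k)$*. Each of the vectors is the restriction of a unique linear function of $z_k$, which we take as $f_n$. By Lem. 7, the linear generator $f$ is admissible.

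Choose linear maps $h_j:L\to\mathbb R^M$ with row space $W_j$. For a pixel $n$ in group $(j,k)$, write $f_n|_L=\langle\mu_n,h_j\rangle$ and set $\hat f_n(\hat z)=\langle\mu_n,\hat z_j\rangle$. This decoder is additive and compositional, and $f=\hat f\circ h$ on $L$.

The decoder is injective on $E=\prod_jh_j(L)$, because the pixels of row $j$ span $W_j$. Let $\hat g$ be linear with $\hat g\circ\hat f=\mathrm{id}$ on $E$. Then $\hat g\circ f=h$ on $L$ and $\mathcal Z'\subseteq E$, so the autoencoder is admissible.

Suppose it generalized with permutation $\pi$. On $\mathcal Z$, a pixel of group $(j,k)$ would be both a function of $z_{\pi(j)}$ and a nonzero linear function of $z_k$. This forces $k=\pi(j)$, contradicting nontriviality. ∎

### A.3 From Relations to Regroupings

**Lemma 8 (Assembly).** *Let $S\subseteq[K]$ be nonempty, and let $r^j\in R(S)$ be nonzero for each $j\in S$. Let $(a_{jk})_{j,k\in S}$ be a nonnegative integer matrix with all row and column sums equal to $m$, such that $a_{jk}\ge1$ whenever $r^j_k\ne0$. Suppose that each $k\in S$ satisfies one of the following:*

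*(i) the nonzero components $r^j_k$ are independent;*

*(ii) they form a circuit, and $a_{jk}=0$ whenever $r_k^j=0$.*

*Then $L$ has a nontrivial regrouping with $r^j_k\in A_{jk}$ that is diagonal outside $S\times S$.*

*Proof.* For each $k\in S$, we construct $m$ vectors that span $V_k$ and include the nonzero $r^j_k$. In case (i), extend these components to a basis and append its sum. In case (ii), append a basis of a complement of their span.

Distribute the $m$ vectors so that row $j$ receives $a_{jk}$ of them, including $r^j_k$ if it is nonzero. Let $A_{jk}$ be their span. Column $k$ is connected by Lem. 7: in case (i) we merged members of a circuit, and in case (ii) we enlarged them.

Row $j$ receives $M+1$ vectors. They are dependent because $\sum_kr^j_k=0$, so $\dim W_j\le M$. Outside $S\times S$, put $A_{kk}=V_k$ and set the other entries to zero. A nonzero relation has size at least two, so the regrouping is nontrivial. ∎

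### A.4 Proofs of the Lower Bounds

**Proof of Thm. 2(a).** Use only the first $n=\kappa$ slots, and put $\Delta=\sqrt{n\ln n}$ and $\gamma=n/4+1$. If $d$ is below the stated bound, then
$$g([n])>n\Delta+n\gamma. \tag{3}$$
We will find $n$ nonzero relations whose nonzero components are independent in every slot. For $p\in\mathbb R^n$, write $p(T)=\sum_{k\in T}p_k$. Complements are taken in $[n]$.

**Step 1: A fractional packing.** We define $p^1,\dots,p^n\in[0,1]^n$ recursively. Given $p^1,\dots,p^j$ with $0\le j<n$, set
$$\ell^j=\Delta\mathbf 1+p^1+\dots+p^j,\qquad F_j(T)=g(T)+\ell^j(T^c)-n\Delta-j\gamma,$$
$$\mathcal T_j=\{T\subseteq[n]:F_i(T)>0\text{ for all }0\le i\le j\}.$$
The family $\mathcal T_j$ contains $[n]$ by (3). It excludes $\emptyset$ because $F_0(\emptyset)=0$. Let $p^{j+1}$ be the point of least Euclidean norm in the convex hull of the indicator vectors of the inclusion-minimal sets in $\mathcal T_j$.

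Optimality gives $p^{j+1}(T)\ge\|p^{j+1}\|^2$ for these minimal sets, and hence for all $T\in\mathcal T_j$. Therefore
$$p^{j+1}(T^c)\le\sum_kp^{j+1}_k(1-p_k^{j+1})\le n/4\qquad\text{for }T\in\mathcal T_j. \tag{4}$$

**Step 2: Minimal sets have large projections.** Let $T$ be minimal in $\mathcal T_j$, and let $k\in T$. Then $F_i(T\setminus k)\le0$ for some $i\le j$. For $i<l\le j$ we have $T\in\mathcal T_{l-1}$, so (4) yields
$$F_l(T\setminus k)-F_{l-1}(T\setminus k)=p^l(T^c)+p^l_k-\gamma\le0 .$$
Thus $F_j(T\setminus k)\le0<F_j(T)$, which implies
$$g(T)-g(T\setminus k)>\ell^j_k. \tag{5}$$

**Step 3: Rounding.** Draw $T_1,\dots,T_n$ independently, where $T_j$ is minimal in $\mathcal T_{j-1}$ and its indicator vector has mean $p^j$. For $1\le j<n$, Hoeffding's inequality gives
$$\Pr\big[\#\{i\le j:k\in T_i\}>\ell_k^j\big]\le e^{-2\Delta^2/n}=n^{-2}.$$
There are $n(n-1)$ such events, so we can fix an outcome in which none occurs.

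Choose $r^j\in R(T_j)$ in order of increasing $j$. For $k\in T_j$, inequality (5) shows that the projection of $R(T_j)$ to slot $k$ has dimension greater than $\#\{i<j:k\in T_i\}$. The relations whose $k$-th component lies in $\operatorname{span}\{r^i_k:i<j\}$ thus form a proper subspace of $R(T_j)$. Take $r^j$ outside these finitely many subspaces.

Lem. 8(i) now applies with $a_{jk}=1+(m-n)\mathbf 1_{j=k}$. So $L$ is not rigid, and Thm. 1 completes the proof. ∎

**Proof of Thm. 2(b).** Let $L$ be rigid.

**Step 1: Homogeneous slots.** Color each set $T$ of at most $m$ slots by $\dim\sum_{k\in T}V_k$. By Ramsey's theorem, there is a $K_0(M)\ge m\cdot m!$ with the following property. If $K\ge K_0(M)$, then on the subsets of some set $S_0$ of $m!$ slots, the color is a function $d_{|T|}$ of the cardinality alone.

For $k\in T\subseteq S_0$ with $|T|=t\le m$, the projection of $R(T)$ to slot $k$ is $V_k\cap\sum_{l\in T\setminus k}V_l$. Its dimension is $c_t=M+d_{t-1}-d_t$. Hence $0=c_1\le\dots\le c_m\le M$.

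Put $b=c_m$, and let $t_i=\min\{t:c_t\ge i\}$ for $i\in[b]$. Then
$$d\ge d_m=Mm-\sum_{t=1}^mc_t=M(M+1)-b(M+2)+\sum_{i=1}^bt_i. \tag{6}$$
If $b=0$, this proves the claim. Assume $b\ge1$.

**Step 2: Inequality (1) holds.** Put $t_{b+1}=t_b$, and suppose that $\sigma=\sum_{i=1}^{b+1}1/t_i\ge1$. For each $i\le b+1$, partition $S_0$ into blocks of size $t_i$. Counted with multiplicity, there are $J=m!\,\sigma$ blocks, and $m!\le J\le m\cdot m!$. For each block $T$, independently draw a Gaussian relation from $R(T)$.

Each slot of $S_0$ lies in $b+1$ blocks. Its $i$-th component is Gaussian on a space of dimension at least $\min\{i,b\}$. Almost surely, any $b$ of its $b+1$ components are therefore independent. So these components are independent or form a circuit.

Since $b+1\le m\le m\sigma$, there are reals $\alpha_i\in[1,m/t_i]$ with sum $m$. Form a matrix with blocks as rows and $S_0$ as columns. Enter $\alpha_i$ where a block of the $i$-th partition contains a slot, and zero elsewhere. Its column sums equal $m$, its row sums are at most $m$, and its entries on incidences are at least $1$. Bipartite incidence matrices are totally unimodular, so some integer matrix with the same zero pattern meets these constraints too.

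The row sums of this integer matrix fall short of $m$ by $(J-m!)m$ in total. Distribute this deficit over $J-m!$ new columns, with $m$ units in each. Associate these columns with slots outside $S_0$, where all the chosen relations vanish. We obtain a square matrix to which Lem. 8 applies, contradicting rigidity.

**Step 3: Optimization.** By (1) and Cauchy–Schwarz, $\sum_{i\le b}t_i>(b+\eta)^2$. Substitute this into (6) and use the identity
$$M(M+1)-b(M+2)+(b+\eta)^2=\tfrac34M^2+\eta M+2\eta-1+\big(b+\eta-1-\tfrac M2\big)^2. \tag{7}$$
The claim follows because $2\eta-1>-\frac15$. ∎

**Proof of Thm. 3.** We have $g([\kappa])>\binom{\kappa-1}2$. Take a minimal nonempty $S\subseteq[\kappa]$ with $g(S)>\binom{|S|-1}2$, and put $n=|S|$. Then $n\ge2$. Minimality gives $g(S)-g(S\setminus k)\ge n-1$ for all $k\in S$. It also gives $g(S)>g(S_1)+g(S_2)$ for every partition of $S$ into nonempty sets $S_1,S_2$.

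Draw $n-1$ independent Gaussian relations from $R(S)$, and append the negative of their sum. Almost surely, their components form a circuit in every slot of $S$. Almost surely, none of them lies in any $R(S_1)\oplus R(S_2)$, so the components of each relation are connected.

Apply Lem. 8(ii) with $a_{jk}=1+(m-n)\mathbf 1_{j=k}$. This proves the first claim, and the resulting regrouping has connected rows as well as connected columns. Enlarge each $A_{jj}$ inside $V_j$ until $\dim W_j=M$, which preserves both properties.

Now construct $f$, $h$ and $\hat f$ as in App. A.2. Each $h_j$ is onto and each row is connected, so $\tilde f=\hat f$ is itself an admissible generator by Lem. 7. Set $\tilde{\mathcal Z}_j=h_j(\mathcal Z^S)$ and $\tilde{\mathcal Z}^S=h(\mathcal Z^S)$. These sets are closed by the assumption on $\mathcal Z^S$, and $f(\mathcal Z^S)=\tilde f(\tilde{\mathcal Z}^S)$.

Fix $j,k\in S$. By irreducibility, on $f(\mathcal Z)$ some nonconstant linear function of group $(j,k)$ equals a linear function of the other pixels of object $k$. Under $\tilde f$, these two sets of pixels depend on disjoint sets of slots, so no such identity holds on $\tilde f(\tilde{\mathcal Z})$. The two sets of scenes therefore differ. ∎

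### A.5 Tools for Proving Rigidity

**Lemma 9 (Counting).** *Suppose that $V_k\cap V_l=0$ for $k\neq l$ and that $L$ is not rigid. Then there is a nonempty square subarray $(A_{jk})$ of a regrouping whose columns are still connected and spanning, with the following properties. Let $e_k=\sum_j\dim A_{jk}-M$. Let $P^j$ be the space of relations supported on the columns of the subarray with $r_k\in A_{jk}$, and let $s_j=\dim P^j$.*

1. *Every $e_k\ge1$, and $\sum_js_j\ge\sum_ke_k$.*
2. *$P^j$ has a basis in which any $i$ members span a space of weight at most $M+i$. In particular, each member has size at most $\kappa$.*

*Proof.* Start with a nontrivial regrouping. If column $k$ has only one nonzero entry $A_{jk}$, then $W_j=V_k$, so the rest of row $j$ is zero. Delete all such rows and columns. Something remains by nontriviality, and each remaining column has $e_k\ge1$ by Lem. 7. Summing $\sum_k\dim A_{jk}=\dim W_j+s_j\le M+s_j$ over $j$ proves part 1.

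For part 2, list bases of all entries in row $j$, and select a basis of $W_j$ from this list. Each of the other $s_j$ vectors is a combination of the selected ones, and this gives a relation. These relations form a basis of $P^j$. Any $i$ of them involve at most $M+i$ listed vectors. ∎

In particular, **a space with no nonzero relation of size at most $m$ is rigid.** By interpolation, this applies to the design $z_k=(u_1(k),\dots,u_M(k))$ with $\deg u_i\le M$. Thus $d^*\le M(M+1)$.

The next lemma is the Wronskian argument of Guruswami and Kopparty (2016), in the form we need.

**Lemma 10 (Wronskian bound).** *Let $P$ be a space of dimension $s\ge1$ of arrays $(\lambda_{k,i})_{k\in[K],\,0\le i<\beta}$. Suppose each array satisfies $\sum_{k,i}\lambda_{k,i}\,p^{(i)}(k)=0$ for all polynomials $p$ of degree less than $D$. Then*
$$\operatorname{wt}(P)\,(\beta+s-1)\ge s(D+s).$$

*Proof.* Map $\lambda$ injectively to the rational function $Q_\lambda(x)=\sum_{k,i}\lambda_{k,i}\,i!\,(x-k)^{-i-1}$. This is the result of applying $\lambda$ to $y\mapsto(x-y)^{-1}=\sum_{e\ge0} y^ex^{-e-1}$. So $Q_\lambda$ vanishes at infinity to order at least $D+1$.

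The Wronskian $\Omega$ of a basis of these functions is a nonzero rational function with poles only in $[K]$. A change of basis only rescales it. At each point, we may therefore use a basis whose members have distinct orders of vanishing.

At infinity, differentiation raises the order by at least one. Hence $\Omega$ vanishes there to order at least $s(D+1)+2\binom s2=s(D+s)$.

At the point $k$, let $a=\dim P_k$. Exactly $a$ of the orders are negative, and these are at least $-\beta$. Differentiation lowers the order by at most one, so the order of $\Omega$ is at least
$$-a\beta+\binom a2+\binom{s-a}2-\binom s2=-a(\beta+s-a)\ge-a(\beta+s-1).$$
A nonzero rational function has equally many zeros and poles on the Riemann sphere, which gives the claim. ∎

### A.6 Proof of Theorem 4

In both parts, we take $\mathcal Z_k=\mathbb R^M$ and $\mathcal Z^S=L$. By Thm. 1, it suffices to prove that $L$ is rigid.

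**Proof of (a).** Put $b=\lfloor\kappa/2\rfloor$ and $D=M+b^2$. Let $L$ consist of the vectors with slots
$$z_k=\big(p(k),\dots,p^{(b-1)}(k);\ u_1(k),\dots,u_{M-b}(k)\big),\qquad\deg p<D,\quad\deg u_i<\kappa .$$
Its dimension is at most $D+\kappa(M-b)=\kappa M-\lfloor\kappa^2/4\rfloor+M$. Since $D\ge2b$ and $\kappa\ge2$, Hermite interpolation shows that $L$ projects onto any two slots.

Suppose $L$ is not rigid, and apply Lem. 9. By interpolation, a relation of size at most $\kappa$ has zero coefficients on the $u_i$. So $P^j_k$ lies in the span $B_k\subseteq V_k$ of the first $b$ coordinates. Column $k$ spans $V_k/B_k$, which gives $\sum_j\dim(A_{jk}\cap B_k)\le b+e_k$. Consequently,
$$\sum_j\operatorname{wt}(P^j)\le\sum_k(b+e_k)\le(b+1)\sum_ke_k\le(b+1)\sum_js_j. \tag{8}$$

If $s_j\ge1$, then Lem. 10 and the bound $\operatorname{wt}(P^j)\le M+s_j$ give
$$(b-1)\operatorname{wt}(P^j)\ge s_j\big(D+s_j-\operatorname{wt}(P^j)\big)\ge s_jb^2 .$$
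This is impossible for $b=1$, and otherwise implies $\operatorname{wt}(P^j)>(b+1)s_j$. Some $s_j$ is positive, so we have contradicted (8). ∎

**Proof of (b).** For $M\le10$, the bound $d^*\le M(M+1)$ suffices. Assume $M\ge11$.

**Step 1: The design.** Set
$$b=\Big\lceil\frac{M+11}2\Big\rceil,\qquad w=\sqrt{2b(b+1)},\qquad v=\lfloor w\rfloor,$$
$$b_1=2b-v,\qquad b_2=v-b-1,\qquad\tau=\lfloor w^2/v\rfloor+1 .$$
Then $11\le b\le M$ and $b_1+b_2+1=b$. From $\sqrt2\,b+0.6<w<\sqrt2\,(b+\frac12)$ we get $\frac43b\le v\le\frac{10}7b+1$. Hence
$$b_1+2>\tfrac47b,\qquad b_2+1\ge\tfrac13b,\qquad b_1,b_2\ge1,\qquad\tau>b+1. \tag{9}$$

Let $L$ consist of the vectors with slots
$$z_k=\Big(\big(p_1^{(i)}(k)\big)_{0\le i<b_1};\ \big(p_2^{(i)}(k)\big)_{0\le i<b_2};\ p_1^{(b_1)}(k)+q(k);\ u_1(k),\dots,u_{M-b}(k)\Big),$$
where
$$\deg p_1<b_1(b-1),\qquad\deg p_2<b_2b,\qquad\deg q<\tau-1,\qquad\deg u_i\le M .$$

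Define $t_i=b$ for $i\le b_1$, $t_i=b+1$ for $b_1<i<b$, and $t_b=\tau$. These numbers are nondecreasing. They satisfy (1), because
$$1-\frac{b_1}b-\frac{b_2}{b+1}=\frac{2v}{w^2}>\frac2\tau .$$

**Step 2: Its dimension.** Counting coefficients gives $d\le M(M+1)-b(M+2)+\sum_it_i$. Moreover,
$$\sum_it_i=b^2-1-2b+v+\tau\le b^2-2b+2w+\frac{(w-v)^2}v<(b+\eta)^2+1.4 .$$
Since $M/2+5.5\le b\le M/2+6$, identity (7) gives
$$d<\tfrac34M^2+\eta M+2\eta-1+(5+\eta)^2+1.4<\tfrac34M^2+\eta M+31 .$$

**Step 3: Short relations use few coordinates.** Consider a relation of size $t\le m$. We claim that its coefficient on coordinate $i$ vanishes in every slot if $i>b$, or if $i\le b$ and $t<t_i$.

For $i>b$, interpolate with the $u$-polynomials. For $i=b$, interpolate with $q$. For $b_1<i<b$, use Hermite interpolation with $p_2$. For $i\le b_1$, we have $t<b<\tau$, so coordinate $b$ is already absent and Hermite interpolation with $p_1$ applies.

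In particular, every nonzero relation has size at least $b$. So $L$ projects onto any two slots. Suppose from now on that $L$ is not rigid, and apply Lem. 9.

**Step 4: No row carries two relations.** Suppose $s_j\ge2$. Two basis relations of $P^j$ span a plane $P$ with $\operatorname{wt}(P)\le M+2\le2b-9$. By Step 3, they do not involve the $u$-coordinates.

Write each $r\in P$ as $r'+r''$, where $r''$ is its part on the $p_2$-coordinates. The polynomials vary independently, so both parts are relations. We distinguish cases by the rank of the map $r\mapsto r'$ on $P$.

- *Rank 2.* Set $q=0$ and apply Lem. 10 to the image, with $\beta=b_1+1$. By (9),
$$\operatorname{wt}(P)\ge\frac{2(b_1(b-1)+2)}{b_1+2}=2b-2-\frac{4b-8}{b_1+2}>2b-9 .$$
- *Rank 0.* Apply Lem. 10 with $\beta=b_2$. By (9),
$$\operatorname{wt}(P)\ge\frac{2(b_2b+2)}{b_2+1}=2b-\frac{2b-4}{b_2+1}>2b-6 .$$
- *Rank 1.* Let $r'$ span the image and $r''$ span the kernel. Then $\dim P_k\ge\mathbf 1_{r'_k\ne0}+\mathbf 1_{r''_k\ne0}$. Both relations have size at least $b$, so $\operatorname{wt}(P)\ge2b$.

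Each case is a contradiction, so all $s_j\le1$. The subarray is square, and part 1 of Lem. 9 now forces $s_j=e_k=1$ for every row and column.

**Step 5: There are too few relations.** Let $r^j$ span $P^j$, and spread one unit of charge evenly over the slots where it is nonzero. The total charge equals the number of columns. We reach a contradiction by showing that each column receives less than $1$.

Suppose that $\nu$ of these relations are nonzero in slot $k$, with sizes $\sigma_1\le\dots\le\sigma_\nu$. All sizes lie in $[b,m]$. Since $e_k=1$, Lem. 7 shows that the first $i$ components are independent for every $i<\nu$. One of them must then involve a coordinate with index at least $i$. By Step 3, $i\le b$ and $\sigma_i\ge t_i$. In particular, $\nu\le b+1$.

- If $\nu<b$, the charge is at most $\nu/b<1$.
- If $\nu=b$, then $\sigma_{b-1}\ge t_{b-1}=b+1$, so the charge is less than $1$.
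- If $\nu=b+1$, the charge is at most the left side of (1), which is less than $1$.

Hence $L$ is rigid. ∎

### A.7 Proof of Theorem 6

If $d\ge Mm$, then almost surely $L$ projects onto every set of $m$ slots. It has no nonzero relation of size at most $m$, so it is rigid by Lem. 9.

Let $d<Mm$ and $S=[M+2]$. The projection of $L$ to these slots is a uniformly random $d$-dimensional subspace. Its orthogonal complement $R(S)$ is uniformly random of dimension $M(M+2)-d\ge m$. We may thus realize $R(S)$ as the column space of a Gaussian matrix.

Let $\Lambda$ consist of the first $m$ columns of this matrix, with slot blocks $\Lambda_k\in\mathbb R^{M\times m}$. Almost surely, each $\ker\Lambda_k$ is a line, spanned by some $y_k$, and any $m$ of the $y_k$ are independent.

Put $r^j=\Lambda y_j$. Then $r^k_k=0$, and any $M$ of the $M+1$ vectors $r_k^j=\Lambda_ky_j$ with $j\ne k$ are independent. These vectors therefore form a circuit. Lem. 8(ii) applies with $a_{jk}=\mathbf 1_{j\ne k}$, so $L$ is not rigid. ∎
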